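\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\var}{{\rm var}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\G}{\mathcal G_n}

\begin{document}

\begin{center}
{\LARGE\bf How far can a mean--variance test\\[2mm] for Cox processes go?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Given $n$ independent copies of a Cox process, Cadre, Massiot and Truquet test whether it is Poisson by comparing its empirical mean and variance functions. For intensities bounded above and away from zero, we prove lower bounds for every test built on these two functions, and more generally on the empirical one-time marginals observed in continuous time. The tool is a nonasymptotic entropy inequality comparing these marginals with those of a pure birth process.

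Suppose that the intensity deviates from its mean by at most a fixed amount, smaller than the infimum of that mean. Measure separation by the root mean square of the uniform distance between the cumulative intensity and its mean. The optimal rate of marginal tests is then $n^{-1/6}$, against $n^{-1/4}$ for unrestricted tests. We find the exact asymptotic minimax power of marginal tests, and show that a combination of the two original statistics attains it. We also compute the loss of efficiency under bounded, centered local alternatives. Finally, for small $a$, we construct a Cox process with intensity $1\pm a$ that can be detected from $O(a^{-4})$ paths, while every marginal test needs $\exp(c/a^2)$ paths.
\end{abstract}

\section{Introduction}

A Cox process is a counting process $N=(N_t)_{t\in[0,1]}$ which, given a random intensity $\lambda$, is a Poisson process with that intensity (see Kingman, 1993). Such processes model insurance claims, photon arrivals and spike trains whose rate changes from one realization to the next. Before fitting a random intensity, one wants to know whether a deterministic one would do.

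Cadre, Massiot and Truquet (2016) address this question from $n$ independent paths. A Cox process is Poisson exactly when its variance function $\sigma^2$ equals its mean function $m$. They therefore form the empirical difference $\hat\sigma^2-\hat m$, prove a functional central limit theorem for it, and reject when its supremum or its integral is large. For a perturbation of the intensity in a fixed random direction, they find a detection threshold of order $n^{-1/4}$. The supremum and the integral are only two of the statistics induced by $\hat\sigma^2-\hat m$. Could another one do much better?

A limit theorem cannot settle this, since it says nothing about discontinuous functionals, or about functionals that vary with $n$. The exact trajectory of $(\hat m,\hat\sigma^2)$ is very informative. It gives every arrival time in the sample, together with the rank of that arrival within its own path. Only the links between the arrivals of a same path are missing. A lower bound must show that these links cannot usefully be reconstructed.

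The closest bounds of this type concern the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025), where two unlinked lists are independent under the null hypothesis. Here there is one list for each rank, the number of lists grows with $n$, and they are dependent even under the null hypothesis. Minimax tests for Poisson processes, as in Ingster and Kutoyants (2007) or Fromont, Laurent and Reynaud-Bouret (2011), deal with deterministic intensities. Davies (1977) studies asymptotically optimal tests of the Poisson hypothesis, and Mastrilli (2025) bounds a divergence between Cox and Poisson laws. In both cases the point pattern is fully observed.

In this paper, we bound the power of all tests that depend on the empirical one-time marginals, for intensities bounded above and away from zero. Over the classes of bounded amplitude defined in Section 2.3, the integral test with an asymptotically negligible correction is minimax among these tests, constant included. Its rate in uniform distance is $n^{-1/6}$. Using the links improves this rate to $n^{-1/4}$, and for some alternatives it reduces the required sample size exponentially.

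The proof compares $N$ with its Markovian projection. It is classical that this projection preserves the \emph{population} marginals; see Gy\"ongy (1986) for diffusions, and Datta and Satten (2001) for the corresponding fact in multistate models. We need a comparison, in total variation, of the whole process of \emph{empirical} marginals. It comes from a change of measure in the spirit of entropy proofs of propagation of chaos (see Lacker, 2018).

Section 2 states the results. Sections 3 to 6 contain the proofs.

\section{Marginal tests for Cox processes}

\subsection{Principle of the lower bound}

Throughout, $N$ is a Cox process on $[0,1]$ with law $P$ and jointly measurable intensity $\lambda$. We put $\Lambda(t)=\int_0^t\lambda(s)\dd s$ and $m(t)=\E\Lambda(t)$. The data $N^{(1)},\dots,N^{(n)}$, $n\ge2$, are independent copies of $N$. Let $\hat m(t)$ and $\hat\sigma^2(t)$ be the empirical mean and the unbiased empirical variance of the $N_t^{(i)}$, and set
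$$\hat M=\hat\sigma^2-\hat m,\qquad \hat S_1=\sup_{t\le1}\hat M(t),\qquad \hat S_2=\int_0^1\hat M(t)\dd t.$$
We fix $\alpha\in(0,1)$, denote by $\Phi$ the standard normal distribution function, and write $q=\Phi^{-1}(1-\alpha)$. With $\hat I^2=\int_0^1(1-t)\hat m(t)^2\dd t$, the two tests of Cadre, Massiot and Truquet reject respectively when
\begin{equation}\label{old}
\sqrt n\,\hat S_1\ge\sqrt2\,\Phi^{-1}(1-\alpha/2)\,\hat m(1)\qquad\mbox{and}\qquad\sqrt n\,\hat S_2\ge2q\hat I.
\end{equation}

Let $n_k(t)=\#\{i:N^{(i)}_t=k\}$, and let $\G$ be the $\sigma$-field generated by all the $n_k(t)$, $k\ge0$, $t\in[0,1]$. A test $\varphi_n$, with values in $[0,1]$, is called \emph{marginal} if it is $\G$-measurable. This covers every measurable functional of $(\hat m,\hat\sigma^2)$. It also covers tests that use higher empirical moments of $N_t$, or the frequencies of $\{N_t=0\}$.

For $t>0$, define
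$$r(t,k)=\E[\lambda(t)\mid N_t=k],\qquad V(t,k)=\var\big(\lambda(t)\mid N_t=k\big).$$
The \emph{Markovian projection} of $P$ is the law $Q$ of the pure birth process that starts at $0$ and jumps from $k$ to $k+1$ at rate $r(t,k)$. We write $\KL_{\G}$ for the Kullback--Leibler divergence between restrictions to $\G$.

\begin{theo}\label{entropy}
Assume that $\lambda$ lies between two positive constants. Then, for all $n$,
$$\KL_{\G}\big(P^{\otimes n},Q^{\otimes n}\big)\le\int_0^1\sum_{k\ge0}\PP\big(n_k(t)\ge1\big)\,\frac{V(t,k)}{r(t,k)}\dd t.$$
\end{theo}

For complete paths, the divergence is proportional to $n$. In this bound, each occupied level is counted once, however many paths it holds. The expected number of occupied levels is $O(\log n)$.

\subsection{Local alternative}

From now on, $\lambda_0$ is a measurable function with $0<\inf\lambda_0\le\sup\lambda_0<\infty$, and $P_0$ is the Poisson law with intensity $\lambda_0$. Our alternatives have mean intensity $\lambda_0$, so that ${\rm d}m=\lambda_0\dd t$. A sequence of tests has \emph{asymptotic level $\alpha$ at $P_0$} if $\limsup\E_{P_0}\varphi_n\le\alpha$. The lower bounds require nothing more, so they also apply to tests that know $\lambda_0$.

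We begin with the local alternatives of Cadre, Massiot and Truquet, in the bounded and centered case. Let $P_n$ have intensity $\lambda_0+d_n\Delta$, where $\Delta$ is a bounded, centered process such that $\var(\int_0^t\Delta_s\dd s)>0$ for some $t$. Define
$$\Gamma(s,t)=\frac{\E\Delta_s\Delta_t}{\lambda_0(s)\lambda_0(t)},\qquad\bar\Gamma(t)=\frac1{m(t)}\int_0^t\Gamma(s,t)\dd m(s),$$
$$J=\int_0^1\bar\Gamma(t)^2m(t)\dd m(t),\qquad J^*=\iint_{s<t}\Gamma(s,t)^2\dd m(s)\dd m(t).$$

\begin{theo}\label{local}
Assume that $\sqrt n\,d_n^2\to d\in(0,\infty)$, and consider tests of asymptotic level $\alpha$ at $P_0$.

(i) The largest limiting power of marginal tests against $P_n$ is $\Phi(d\sqrt J-q)$. It is attained by rejecting when $\sqrt n\int_0^1\bar\Gamma\dd\hat M\ge2q\sqrt J$.

(ii) The largest limiting power of arbitrary tests is $\Phi(d\sqrt{J^*}-q)$.

(iii) We have $J\le J^*$, with equality if and only if $\Gamma(s,t)$ is almost everywhere a function of $\max(s,t)$.
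\end{theo}

Part (ii) is a standard score computation, included for comparison. Part (i) says that, locally, $\hat M$ contains all the useful information in the marginals.

The ratio $J/J^*$ is the fraction of the sample that the best marginal test effectively uses. For example, let $\lambda_0=1$ and let $Z$ be a symmetric random sign. For $\Delta_t=Z$, the ratio is $1$. A perturbation constant in time, which is the case used by Cadre, Massiot and Truquet to compare the powers of their tests analytically, is thus as favorable as possible. The ratio is $3/4$ for $\Delta_t=Zt$. For $\Delta_t=Z\cos(2\pi jt)$, it equals
$$\frac1{2\pi^2j^2}\int_0^1\frac{\sin^2(4\pi jt)}t\dd t,$$
which is about $0.1$ for $j=1$ and tends to $0$ as $j\to\infty$.

\subsection{Minimax power}

We now let the shape of the perturbation be arbitrary. Fix $0<a<\inf\lambda_0$ and $2<p\le\infty$. With $\|\cdot\|_p$ the norm of $L^p[0,1]$, put
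$$\rho_p=\big(\E\|\Lambda-m\|_p^2\big)^{1/2}.$$
Let $\mathcal A_p(\varepsilon)$ be the set of Cox laws such that
$$\E\lambda=\lambda_0,\qquad|\lambda-\lambda_0|\le a,\qquad\rho_p\ge\varepsilon.$$
No smoothness is required of $\lambda$. The minimal power of a test is
$$\Pi_p(\varphi_n,\varepsilon)=\inf_{P\in\mathcal A_p(\varepsilon)}\E_P\varphi_n,$$
taken to be $1$ if the set is empty. Finally, let
$$I_0^2=\int_0^1(1-t)m(t)^2\dd t,\qquad\kappa_p=\Big(\frac2{a(p+1)}\Big)^{1/p},\qquad\kappa_\infty=1.$$
The following is our main result.

\begin{theo}\label{minimax}
Let $c>0$ and $\varepsilon_n=\kappa_p\,(c\,n^{-1/6})^{1+1/p}$.

(i) Every sequence of marginal tests of asymptotic level $\alpha$ at $P_0$ satisfies
$$\limsup_{n\to\infty}\Pi_p(\varphi_n,\varepsilon_n)\le\Phi\Big(\frac{c^3}{3aI_0}-q\Big).$$

(ii) Let $\varphi_n^*$ be the test that rejects when
$$\sqrt n\Big(\hat S_2+\frac{\hat S_1}{\log n}\Big)\ge2q\hat I.$$
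Then $\E_{P_0}\varphi_n^*\to\alpha$, and $\Pi_p(\varphi_n^*,\varepsilon_n)$ converges to the bound in (i).

(iii) If $\varepsilon_n'/\varepsilon_n\to\infty$, the minimal power over $\mathcal A_p(\varepsilon_n')$ of each test in \eqref{old} tends to $1$.
\end{theo}

The test $\varphi_n^*$ does not depend on $\lambda_0$, $a$, $p$ or $c$. The least favorable alternative adds to $m$ a triangle of height about $cn^{-1/6}$, with random sign and random position. The term in $\hat S_1$ serves only to catch triangles cut off by the end of the observation period.

The rate improves when the links are used. For an interval $B$, let $\hat M(B)$ be the empirical variance minus the empirical mean of the counts $N^{(i)}(B)$. Let $\mathcal D_j$ be the partition of $(0,1]$ into $2^j$ equal intervals, and set
$$\hat S_3=\sum_{j\ge0}2^{j/4}\sum_{B\in\mathcal D_j}\hat M(B).$$
Almost surely the sum has finitely many nonzero terms, since $\hat M(B)=0$ when $B$ contains at most one point of the pooled sample.

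\begin{theo}\label{full}
(i) Let $L>0$ and $\beta\in(0,1)$. There are constants $C_1,C_2$, depending only on $(L,\alpha,\beta)$, with the following property. Among Cox processes with $\lambda\le L$, the test $\{\sqrt n\,\hat S_3\ge C_1\}$ has level at most $\alpha$ at every Poisson law, and power at least $1-\beta$ whenever $\rho_p\ge C_2n^{-1/4}$.

(ii) If $\varepsilon_n=o(n^{-1/4})$, every sequence of tests of asymptotic level $\alpha$ at $P_0$ satisfies $\limsup\Pi_p(\varphi_n,\varepsilon_n)\le\alpha$.
\end{theo}

Marginal tests therefore lose a power of $n$ for every $p>2$. To detect a uniform deviation of size $\varepsilon$, they need of order $\varepsilon^{-6}$ paths, while the optimal order is $\varepsilon^{-4}$.

\subsection{An exponential gap}

Against a particular alternative, the loss can be much larger. Let $\lambda_0=1$, let $\omega\ge1$ be an integer, and let $Z$ be a symmetric random sign. Denote by $P_{a,\omega}$ the Cox law with intensity
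$$\lambda(t)=1+aZ\psi(t),\qquad\psi(t)=(-1)^{\lfloor2\omega t\rfloor}.$$

\begin{theo}\label{gap}
Let $0<a\le1/2$ and $\beta\in(0,1)$.

(i) For all $n$ and every marginal test $\varphi_n$,
$$\big|\E_{P_{a,\omega}}\varphi_n-\E_{P_0}\varphi_n\big|\le a\sqrt{3+\log n}+a^2\sqrt{n/\omega}.$$

(ii) There is a constant $C$, depending only on $(\alpha,\beta)$, such that for $n\ge Ca^{-4}$ some test has power at least $1-\beta$ at $P_{a,\omega}$ and level at most $\alpha$ at every Poisson law with intensity at most $2$.
\end{theo}

In both parts, the tests may depend on $a$ and $\omega$. Suppose that $\eta=1-\alpha-\beta>0$, and take $\omega=\lceil\exp(1/a^2)\rceil$. For small $a$, the bound in (i) is less than $\eta$ whenever $n\le\exp(\eta^2/(2a^2))$. A marginal test with errors at most $\alpha$ and $\beta$ thus needs more than $\exp(\eta^2/(2a^2))$ paths. We do not claim that the order $a^{-2}$ of this exponent is sharp.

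\section{Proof of Theorem \ref{entropy}}

We use two classical facts.

\smallskip
\noindent(G) Let finitely many counting processes $N^{(i)}$ have no common jumps and bounded intensities $\lambda^{(i)}$ in some filtration. Let the $u_i$ be predictable and lie between two positive constants. Then
$$D=\exp\sum_i\Big(\int_0^1\log u_i\dd N^{(i)}-\int_0^1(u_i-1)\lambda^{(i)}\dd t\Big)$$
is a probability density, and under the new measure $N^{(i)}$ has intensity $u_i\lambda^{(i)}$ (Br\'emaud, 1981, Section VI.2).

\smallskip
\noindent(U) The law of a marked point process is determined by its compensator in its natural filtration, viewed as a function of the path (Jacod, 1975).

\smallskip
Let $\lambda^{(i)}$ be the intensity that drives $N^{(i)}$. We work in the filtration generated by the paths, with all the $\lambda^{(i)}$ revealed at time $0$. Let $\bar\lambda_k(t)$ be the average of $\lambda^{(i)}(t)$ over the indices with $N^{(i)}_{t-}=k$, and put $\bar\lambda_k(t)=r(t,k)$ if there is no such index. Apply (G) with
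$$u_i(t)=\frac{r(t,k)}{\bar\lambda_k(t)}\quad\mbox{on }\{N^{(i)}_{t-}=k\},$$
and call $\tilde\PP$ the resulting measure.

The process $A_k(t)=\#\{i:N_t^{(i)}>k\}$ counts the jumps from $k$ to $k+1$. With $A_{-1}=n$ we have $n_k=A_{k-1}-A_k$, so the marked point process $(A_k)_{k\ge0}$ generates $\G$. Under $\tilde\PP$, the intensity of $A_k$ is
$$\sum_{i:\,N^{(i)}_{t-}=k}u_i(t)\lambda^{(i)}(t)=n_k(t-)\,r(t,k).$$
This is predictable in the natural filtration of $(A_k)_{k\ge0}$, so it is also the intensity in that filtration. The same expression is the intensity of $A_k$ under $Q^{\otimes n}$. By (U), the process $(A_k)_{k\ge0}$ has the same law under $\tilde\PP$ and under $Q^{\otimes n}$.

Since divergence decreases under restriction,
\begin{align*}
\KL_{\G}(P^{\otimes n},Q^{\otimes n})&\le-\E\log D=\E\sum_i\int_0^1(u_i-1-\log u_i)\lambda^{(i)}\dd t\\
&=\E\int_0^1\sum_kn_k(t-)\Big(r(t,k)-\bar\lambda_k(t)+\bar\lambda_k(t)\log\frac{\bar\lambda_k(t)}{r(t,k)}\Big)\dd t\\
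&\le\int_0^1\sum_k\frac{\E\big[n_k(t-)(\bar\lambda_k(t)-r(t,k))^2\big]}{r(t,k)}\dd t,
\end{align*}
where the last line uses $\log x\le x-1$.

Fix $t$, which is almost surely not a jump time. The pairs $(\lambda^{(i)}(t),N_t^{(i)})$ are independent and identically distributed. Hence, given all the $N_t^{(i)}$, and on $\{n_k(t)\ge1\}$, the variable $\bar\lambda_k(t)$ is an average of $n_k(t)$ independent variables with mean $r(t,k)$ and variance $V(t,k)$. The last expectation therefore equals $\PP(n_k(t)\ge1)V(t,k)$. $\Box$

\section{Proof of Theorem \ref{local}}

In the rest of the paper, $\pi_k(u)=e^{-u}u^k/k!$, $m_1=m(1)$ and $\bar N=N-m$. The letter $C$ denotes constants that do not depend on $n$, $k$ or $t$.

\subsection{Auxiliary results}

We use the following consequence of the Neyman--Pearson lemma and Le Cam's lemmas (van der Vaart, 1998, Chapters 6 and 15).

\smallskip
\noindent(NP) Suppose that, under the null hypothesis, the log-likelihood ratio is $U_n-s^2/2+o_P(1)$, where $U_n$ converges in law to $\mathcal N(0,s^2)$ and $s>0$. Then the power of tests of asymptotic level $\alpha$ has upper limit at most $\Phi(s-q)$. If $U_n'=U_n+o_P(1)$, the test $\{U_n'\ge qs\}$ has limiting level $\alpha$ and attains this bound.

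\smallskip
The next lemma allows the shape of the perturbation to depend on $n$.

\begin{lem}\label{envelope}
Let $P_n$ have intensity $\lambda_0+\xi_n$, where $\xi_n$ is centered and $|\xi_n|\le a<\inf\lambda_0$. Put $Y_n(t)=m(t)^{-1}\int_0^t\xi_n(s)\dd s$. Assume that:

(a) $n^\theta\int_0^1\E\xi_n(t)^2\dd t\to0$ for some $\theta\in(0,1]$;

(b) $\sqrt n\,\E[\xi_nY_n]\to\lambda_0g$ in $L^2[0,1]$, for some nonzero $g$;

(c) $\sqrt n\,\big(|\E[\xi_nY_n^2]|+\E|\xi_nY_n^3|\big)\to0$ in $L^2[0,1]$.

\noindent Let $s^2=\int_0^1g^2m\dd m$. Then the largest limiting power against $P_n$ of marginal tests of asymptotic level $\alpha$ at $P_0$ is $\Phi(s-q)$. It is attained by the test $\{\sqrt n\int_0^1g\dd\hat M\ge2qs\}$.
\end{lem}

\noindent{\bf Proof.} \emph{Step 1: reduction to the Markovian projection $Q_n$ of $P_n$.} Put
$$\ell_k(t)=\frac{\pi_k(\Lambda(t))}{\pi_k(m(t))}=e^{-m(t)Y_n(t)}\big(1+Y_n(t)\big)^k.$$
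We have $|Y_n|\le b$, where $b=a/\inf\lambda_0<1$. Since $\E Y_n=0$, Jensen's inequality gives $\E(1+Y_n)^k\ge1$. Hence
\begin{equation}\label{ell}
\ell_k\le e^{m_1}2^k\qquad\mbox{and}\qquad\E\ell_k\ge e^{-m_1}.
\end{equation}
By Bayes' formula,
$$\delta_n(t,k):=\frac{r(t,k)}{\lambda_0(t)}-1=\frac{\E[\xi_n\ell_k]}{\lambda_0\,\E\ell_k},\qquad V(t,k)\le\frac{\E[\xi_n^2\ell_k]}{\E\ell_k}\le C2^k\,\E\xi_n(t)^2.$$
Moreover, $\PP(n_k(t)\ge1)\le\min\{1,n(2m_1)^k/k!\}$, and $\min(1,x)\le x^\theta$. Theorem \ref{entropy} and (a) give
$$\KL_{\G}(P_n^{\otimes n},Q_n^{\otimes n})\le Cn^\theta\sum_k2^k\Big(\frac{(2m_1)^k}{k!}\Big)^\theta\int_0^1\E\xi_n(t)^2\dd t\to0.$$
By Pinsker's inequality, the powers of a marginal test under $P_n$ and under $Q_n$ differ by $o(1)$, uniformly over such tests.

\emph{Step 2: the rates of $Q_n$.} Let $\nu$ be the finite measure $\pi_k(m(t))\dd m(t)$ on $(0,1]\times\mathbb N$. Put $\gamma(t,k)=g(t)(k-m(t))$, so that $\int\gamma^2\dd\nu=s^2$.

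The function $y\mapsto e^{-m(t)y}(1+y)^k$ has derivative $k-m(t)$ at $0$. Its second and third derivatives are bounded on $[-1,1]$ by $C2^k(k+1)^3$. By Taylor's formula, (b) and (c),
$$\big|\sqrt n\,\E[\xi_n\ell_k]-\lambda_0(t)\gamma(t,k)\big|\le C2^k(k+1)^3e_n(t),$$
where $e_n\to0$ in $L^2[0,1]$. The sum $\sum_k\pi_k(m(t))4^k(k+1)^6$ is bounded in $t$, so the left-hand side tends to $0$ in $L^2(\nu)$.

By (a), $Y_n(t)\to0$ in probability for each $t>0$. Thus $\E\ell_k\to1$ for each $(t,k)$. With \eqref{ell} and dominated convergence, we obtain
\begin{equation}\label{rates}
\sqrt n\,\delta_n\to\gamma\quad\mbox{in }L^2(\nu).
\end{equation}

\emph{Step 3: the likelihood ratio.} Write $\log(1+x)=x-x^2\chi(x)/2$, where $\chi$ is continuous on $[-b,b]$ and $\chi(0)=1$. Note that $|\delta_n|\le b$. By (G) and (U),
$$\log\frac{{\rm d}Q_n^{\otimes n}}{{\rm d}P_0^{\otimes n}}=\sum_i\int_0^1\delta_n\dd\bar N^{(i)}-\frac12\sum_i\int_0^1\delta_n^2\chi(\delta_n)\dd N^{(i)},$$
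where the integrands are evaluated at $(t,N^{(i)}_{t-})$. Under $P_0$, we have $\E\int|f|\dd N=\int|f|\dd\nu$, and $\int f\dd\bar N$ is centered with variance $\int f^2\dd\nu$ for $f\in L^2(\nu)$. By \eqref{rates}, the first sum is therefore $U_n+o_P(1)$, where
$$U_n=n^{-1/2}\sum_i\int_0^1\gamma\dd\bar N^{(i)}$$
converges in law to $\mathcal N(0,s^2)$. Also by \eqref{rates}, $n\delta_n^2\chi(\delta_n)\to\gamma^2$ in $L^1(\nu)$. The law of large numbers then shows that the second sum tends to $s^2$ in probability. The bound on the power follows from (NP) and Step 1.

\emph{Step 4: attainment.} The process $\hat M$ is piecewise constant. As observed by Cadre, Massiot and Truquet, it jumps by $2(N^{(i)}_{t-}-\hat m(t-))/(n-1)$ when $N^{(i)}$ jumps. Since these quantities sum to zero over $i$, we may replace ${\rm d}N^{(i)}$ by ${\rm d}\bar N^{(i)}$ and obtain
$$\frac{n-1}{2\sqrt n}\int_0^1g\dd\hat M=U_n-n^{-1/2}\sum_i\int_0^1g(t)\big(\hat m(t-)-m(t)\big)\dd\bar N_t^{(i)}.$$
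Under $P_0$, the last term has second moment $s^2/n$. We conclude with (NP) and Step 1. $\Box$

\subsection{Proof of Theorem \ref{local}}

\emph{(i)} Apply Lemma \ref{envelope} to $\xi_n=d_n\Delta$, for large $n$. Condition (a) holds with $\theta=1/4$. Since $\E[\xi_nY_n]=d_n^2\lambda_0\bar\Gamma$, condition (b) holds with $g=d\,\bar\Gamma$. This function is nonzero because $\var(\int_0^t\Delta_s\dd s)=2\int_0^t\bar\Gamma m\dd m$. The quantity in (c) is $O(\sqrt n\,d_n^3)$ uniformly in $t$.

\emph{(ii)} Put $f=\Delta/\lambda_0$. The likelihood ratio $L_n$ of one path is the average over $\Delta$ of
$$\exp\Big(-x\int_0^1f\dd m\Big)\prod_{t\in N}\big(1+xf(t)\big),\quad\mbox{taken at }x=d_n,$$
where the product runs over the jump times. At $x=0$, the first derivative is $\int f\dd\bar N$, whose average is zero. The second derivative is
$$\Big(\int f\dd\bar N\Big)^2-\int f^2\dd N=2\iint_{s<t}f(s)f(t)\dd\bar N_s\dd\bar N_t.$$
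For small $x$, the third derivative is bounded by $C2^{N_1}(N_1+1)^3$, which is square integrable. Therefore
$$\sqrt n\,(L_n-1)\to d\iint_{s<t}\Gamma(s,t)\dd\bar N_s\dd\bar N_t\quad\mbox{in }L^2(P_0).$$
Both sides are centered, and the limit has variance $d^2J^*$. It follows that $\sum_i(L_n^{(i)}-1)$ converges in law to $\mathcal N(0,d^2J^*)$. It also follows that $\sum_i(L_n^{(i)}-1)^2\to d^2J^*$ and $\max_i|L_n^{(i)}-1|\to0$ in probability. Expanding $\sum_i\log L_n^{(i)}$ and applying (NP) proves the claim.

\emph{(iii)} By the definition of $\bar\Gamma$,
$$J^*-J=\iint_{s<t}\big(\Gamma(s,t)-\bar\Gamma(t)\big)^2\dd m(s)\dd m(t).\qquad\Box$$

\section{Proof of Theorem \ref{minimax}}

We write $X=\Lambda-m$ and $v(t)=\E X(t)^2$. For $h>0$, let $\tau_h(u)=(h-|au-h|)_+$ be the triangle of height $h$ and slopes $\pm a$, supported by $[0,2h/a]$. On the real line,
\begin{equation}\label{triangle}
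\|\tau_h\|_2^2=\frac{2h^3}{3a},\qquad\|\tau_h\|_p=\kappa_ph^{1+1/p}.
\end{equation}

\subsection{Auxiliary results}

\begin{lem}\label{tent}
If $|\lambda-\lambda_0|\le a$ and $\E\lambda=\lambda_0$, then
$$\rho_p\le\sqrt{v(1)}+\kappa_p\Big(\frac{3a}2\int_0^1v(t)\dd t\Big)^{(1+1/p)/3}.$$
\end{lem}

\noindent{\bf Proof.} Fix a path and put $F=(|X|-|X(1)|)_+$. This function is $a$-Lipschitz and vanishes at $0$ and $1$. If $F\ne0$, choose $h$ such that $\|\tau_h\|_2=\|F\|_2$. We show that $\|F\|_p\le\|\tau_h\|_p$.

Let $\mu(y)$ be the Lebesgue measure of $\{F>y\}$, and let $\mu_h(y)=2(h-y)_+/a$ be that of $\{\tau_h>y\}$. For $0\le y<y'\le\max F$, the function $F$ crosses $(y,y')$ on each side of a maximum point. Hence $\mu(y)-\mu(y')\ge2(y'-y)/a$. Thus $\mu-\mu_h$ is nonincreasing on $[0,\max F]$, and it is nonpositive afterwards. So there is $y_0$ such that $\mu-\mu_h$ is nonnegative before $y_0$ and nonpositive after it. Since $\int_0^\infty y(\mu-\mu_h)\dd y=0$, we get for finite $p$
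$$\|F\|_p^p-\|\tau_h\|_p^p=p\int_0^\infty\big(y^{p-2}-y_0^{p-2}\big)\,y\,(\mu-\mu_h)(y)\dd y\le0.$$
The case $p=\infty$ follows by taking limits.

By \eqref{triangle} and $\|F\|_2\le\|X\|_2$,
$$\|X\|_p\le|X(1)|+\kappa_p\Big(\frac{3a}2\|X\|_2^2\Big)^{(1+1/p)/3}.$$
Take $L^2(\PP)$ norms and apply Jensen's inequality, noting that $2(1+1/p)/3\le1$. $\Box$

\begin{lem}\label{clt}
Let $(P_n)$ be any sequence of Cox laws with $\E\lambda=\lambda_0$ and $|\lambda-\lambda_0|\le a$, and let $v_n$ be the corresponding functions $v$. Under $P_n$, we have $\hat I\to I_0$ and $\hat m(1)\to m_1$ in probability, and
$$\sup_{t\le1}\sqrt n\,\E\big|\hat M(t)-v_n(t)\big|\le C.$$
If moreover $\int_0^1v_n\to0$, then $\sqrt n\,(\hat S_2-\int_0^1v_n)$ converges in law to $\mathcal N(0,4I_0^2)$.
\end{lem}

\noindent{\bf Proof.} Represent $N_t$ as $\mathcal P(\Lambda(t))$, where $\mathcal P$ is a unit Poisson process independent of $\Lambda$. Then $N_t\le\mathcal P(2m_1)$, so each moment of $N_t$ is bounded uniformly in $n$ and $t$. In particular $\E(\hat m(t)-m(t))^2\le C/n$, which gives the first two limits.

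Put $G_t=\bar N_t^2-N_t$, so that $\E G_t=v_n(t)$. We have
$$\hat M(t)=\frac1n\sum_iG_t^{(i)}+\frac1{n(n-1)}\sum_i\big(\bar N_t^{(i)}\big)^2-\frac n{n-1}\big(\hat m(t)-m(t)\big)^2.$$
The last two terms have $L^1$ norm at most $C/n$. This proves the inequality. It also reduces the last claim to a central limit theorem for $n$ copies of $W_n=\int_0^1G_t\dd t$.

Define $W_0$ in the same way from the Poisson process $\mathcal P(m(t))$. Then
$$\E\int_0^1\big|\mathcal P(\Lambda(t))-\mathcal P(m(t))\big|\dd t=\int_0^1\E|X(t)|\dd t\le\Big(\int_0^1v_n\Big)^{1/2}\to0.$$
Hence $W_n-W_0\to0$ in probability. The convergence holds in $L^2$, since both variables are dominated by $C(1+\mathcal P(2m_1))^2$. It thus suffices to apply the central limit theorem to $W_0$. For the Poisson process, $G_t=2\int_0^t\bar N_{s-}\dd\bar N_s$ is a martingale with variance $2m(t)^2$, so $\var(W_0)=4I_0^2$. $\Box$

\subsection{Proof of Theorem \ref{minimax}}

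\emph{(i)} Integration by parts gives $\int_0^1(1-t)^2m\dd m=I_0^2$. Therefore
$$f(t)=\frac1{I_0^2}\int_0^t(1-s)m(s)\dd m(s)$$
is a probability density on $[0,1]$. Set $f=0$ on $(-\infty,0)$. Then $f$ is Lipschitz on $(-\infty,1]$, with $0\le f'(t)\le Ct_+$ and $f(t)\le Ct_+^2$.

Fix $c'>c$ and put $h=c'n^{-1/6}$. Let $U$ have density $f$, and let $Z$ be an independent symmetric sign. Define $P_n$ by
$$X(t)=Z\tau_h(t-U),\qquad\xi_n=X',\qquad\lambda=\lambda_0+\xi_n.$$
Then $\xi_n$ is centered and $|\xi_n|\le a$. The triangle lies inside $[0,1]$ with probability tending to $1$. By \eqref{triangle}, $P_n\in\mathcal A_p(\varepsilon_n)$ for large $n$. We now check the conditions of Lemma \ref{envelope}.

Since $\int_0^1\E\xi_n^2\le2ah$, condition (a) holds with $\theta=1/12$.

For (b), note that $\E[\xi_nY_n]=v_n'/(2m)$ almost everywhere, where
$$v_n(t)=\int f(t-u)\tau_h(u)^2\dd u,\qquad v_n'(t)=\int f'(t-u)\tau_h(u)^2\dd u.$$
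The kernel $\sqrt n\,\tau_h^2$ has total mass $w=2c'^3/(3a)$, and its support $[0,2h/a]$ shrinks to $\{0\}$. By continuity of translations, $\sqrt n\,v_n'\to wf'$ in $L^2[0,1]$. Moreover, $0\le\sqrt n\,v_n'(t)\le Ct$ and $m(t)\ge t\inf\lambda_0$. Thus $\sqrt n\,v_n'/(2m)$ is bounded and converges in measure to $wf'/(2m)$. This proves (b), with
$$g(t)=\frac{w(1-t)}{2I_0^2},\qquad s=\Big(\int_0^1g^2m\dd m\Big)^{1/2}=\frac w{2I_0}=\frac{c'^3}{3aI_0}.$$

For (c), symmetry gives $\E[\xi_nY_n^2]=0$. We also have $\PP(X(t)\ne0)\le Cht^2$ and $|Y_n(t)|\le\min\{1,h/m(t)\}$. Hence
$$\sqrt n\,\E|\xi_n(t)Y_n(t)^3|\le C\sqrt n\,ht^2\,\frac{h^2}{m(t)^2}\min\Big\{1,\frac h{m(t)}\Big\}\le C\min\Big\{1,\frac h{m(t)}\Big\},$$
which tends to $0$ in $L^2[0,1]$.

By Lemma \ref{envelope}, the upper limit of the power against $P_n$ is at most $\Phi(c'^3/(3aI_0)-q)$. Let $c'$ decrease to $c$.

\emph{(ii)} Under $P_0$, the sequence $\sqrt n\,\hat S_1$ is bounded in probability and $\sqrt n\,\hat S_2/\hat I$ converges in law to $\mathcal N(0,4)$ (Cadre, Massiot and Truquet, 2016, Corollary 2.2). This gives the level.

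Now take any sequence $P_n\in\mathcal A_p(\varepsilon_n)$, and put
$$z_n=\sqrt n\Big(\int_0^1v_n+\frac{v_n(1)}{\log n}\Big).$$
It suffices to bound the power from below along subsequences on which $z_n\to z\in[0,\infty]$. Since $\hat S_1\ge\hat M(1)$, Lemma \ref{clt} gives
$$\sqrt n\Big(\hat S_2+\frac{\hat S_1}{\log n}\Big)\ge\sqrt n\Big(\hat S_2-\int_0^1v_n\Big)+z_n+o_P(1),$$
and the first term on the right is bounded in probability. If $z=\infty$, the power tends to $1$.

If $z<\infty$, then $\int_0^1v_n\to0$ and $\sqrt{v_n(1)}=O(n^{-1/4}\sqrt{\log n})$. The latter is $o(\varepsilon_n)$ because $p>2$. Lemma \ref{tent} then forces $z\ge2c^3/(3a)$. By Lemma \ref{clt}, the lower limit of the power is at least
$$\Phi\Big(\frac z{2I_0}-q\Big)\ge\Phi\Big(\frac{c^3}{3aI_0}-q\Big).$$
Together with (i), this proves (ii).

\emph{(iii)} Since $X$ is $a$-Lipschitz and $X(0)=0$, we have $\|X\|_\infty^3\le3a\|X\|_2^2$. Combine this with $\|X\|_p\le\|X\|_\infty^{1-2/p}\|X\|_2^{2/p}$ and Jensen's inequality to get $\rho_p\le C(\int_0^1v)^{(1+1/p)/3}$. Hence $\sqrt n\int_0^1v_n\to\infty$ along any sequence in $\mathcal A_p(\varepsilon_n')$. We conclude with Lemma \ref{clt} and the inequality $\hat S_1\ge\hat S_2$. $\Box$

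\section{Proofs of Theorems \ref{full} and \ref{gap}}

\subsection{Auxiliary results}

Let $K$ be a symmetric, square integrable function on $[0,1]^2$. Denote by $K[N]$ the sum of $K(s,t)$ over the ordered pairs of distinct points of $N$, and by $K[N,N']$ its sum over $s\in N$, $t\in N'$. Put
$$\hat T(K)=\frac1n\sum_iK[N^{(i)}]-\frac1{n(n-1)}\sum_{i\ne j}K[N^{(i)},N^{(j)}].$$
In particular, $\hat T(\mathbf 1_{B\times B})=\hat M(B)$.

\begin{lem}\label{pair}
If $\lambda\le L$, then, with $C_L=3L(L+3)$,
$$\E\hat T(K)=\iint K(s,t)\,{\rm cov}\big(\lambda(s),\lambda(t)\big)\dd s\dd t,\qquad\var\,\hat T(K)\le\frac{C_L^2\|K\|_2^2}n.$$
Consequently, for $K\neq0$ and among such processes, the test $\{\hat T(K)\ge C_L\|K\|_2/\sqrt{n\alpha}\}$ has level at most $\alpha$ at every Poisson law. Its power is at least $1-\beta$ whenever
$$\sqrt n\,\E\hat T(K)\ge C_L\|K\|_2\big(\alpha^{-1/2}+\beta^{-1/2}\big).$$
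\end{lem}

\noindent{\bf Proof.} We apply the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) conditionally on the intensities. It gives the mean at once. By the Cauchy--Schwarz inequality, $K[N]^2\le N_1^2\,K^2[N]$, so the same formula yields
$$\E K[N]^2\le L^2\|K\|_2^2\,\E(N_1+2)^2\le L^2(L+3)^2\|K\|_2^2.$$
Similarly, for independent copies, $\E K[N,N']^2\le L^2(L+1)^2\|K\|_2^2$.

Now $\hat T(K)$ is the $U$-statistic with kernel $\frac12(K[N]+K[N'])-K[N,N']$. Its variance is at most $2/n$ times the second moment of this kernel, hence at most $8L^2(L+3)^2\|K\|_2^2/n$. The remaining claims follow from Chebyshev's inequality. $\Box$

\subsection{Proof of Theorem \ref{full}}

\emph{(i)} We have $\hat S_3=\hat T(K)$ for $K=\sum_j2^{j/4}\sum_{B\in\mathcal D_j}\mathbf 1_{B\times B}$. Put $b_0=\sum_{j\ge0}2^{-j/4}$. Then $\|K\|_2\le\sum_j2^{j/4}2^{-j/2}=b_0$.

Let $X(B)$ be the increment of $X$ over $B$. By the binary expansion of $t$ and the continuity of $X$, the value $X(t)$ is a sum of such increments, with at most one interval from each $\mathcal D_j$. The Cauchy--Schwarz inequality gives
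$$\|X\|_\infty^2\le b_0\sum_j2^{j/4}\sum_{B\in\mathcal D_j}X(B)^2.$$
Taking expectations, $\rho_p^2\le\rho_\infty^2\le b_0\,\E\hat S_3$. Lemma \ref{pair} completes the proof.

\emph{(ii)} Fix $d>0$. Take $d_n=\sqrt d\,n^{-1/4}$ and $\Delta_t=Z$, a symmetric sign. Then $\rho_p\ge\rho_2=d_n/\sqrt3$, so this alternative belongs to $\mathcal A_p(\varepsilon_n)$ for large $n$. Apply Theorem \ref{local}(ii) and let $d\to0$. $\Box$

\subsection{Proof of Theorem \ref{gap}}

\emph{(i)} Let $Q$ be the Markovian projection of $P_{a,\omega}$. Here $V\le a^2$ and $r\ge1/2$. Since $\Lambda(1)=1$, each $N_1^{(i)}$ is Poisson with mean $1$. By Jensen's inequality,
$$\sum_k\PP\big(n_k(t)\ge1\big)\le1+\E\max_iN_1^{(i)}\le1+\log\big(n\,\E e^{N_1}\big)\le3+\log n.$$
Theorem \ref{entropy} therefore gives
\begin{equation}\label{kl1}
\KL_{\G}\big(P_{a,\omega}^{\otimes n},Q^{\otimes n}\big)\le2a^2(3+\log n).
\end{equation}

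Next we compare $Q$ with $P_0$. Fix $t>0$ and put $x=a\int_0^t\psi$, so that $0\le x\le\min\{at,a/(2\omega)\}\le1/4$. With $\ell_k^\pm=e^{\mp x}(1\pm x/t)^k$, Bayes' formula and convexity give
$$|r(t,k)-1|=a\,\frac{|\ell_k^+-\ell_k^-|}{\ell_k^++\ell_k^-},\qquad\ell_k^++\ell_k^-\ge2e^{-1/4}.$$
The Poisson generating function yields $\sum_k\pi_k(t)(\ell_k^+-\ell_k^-)^2=4\sinh(x^2/t)$. Since $x^2/t\le a^2/(2\omega)\le1/8$,
$$\sum_k\pi_k(t)\big(r(t,k)-1\big)^2\le a^2e^{1/2}\sinh(x^2/t)\le\frac{a^4}\omega.$$
By (G), (U) and the inequality $r-1-\log r\le(r-1)^2/r$,
\begin{equation}\label{kl2}
\KL\big(P_0^{\otimes n},Q^{\otimes n}\big)=n\int_0^1\sum_k\pi_k(t)\,(r-1-\log r)(t,k)\dd t\le\frac{2na^4}\omega.
\end{equation}
Apply Pinsker's inequality to \eqref{kl1} and \eqref{kl2}, and add the two resulting bounds on the total variation distance over $\G$.

\emph{(ii)} Apply Lemma \ref{pair} with $L=2$ and $K(s,t)=\psi(s)\psi(t)$. We have $\|K\|_2=1$, and $\E\hat T(K)=a^2$ under $P_{a,\omega}$. $\Box$

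\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bai, Z. and Hsing, T. (2005). The broken sample problem, {\it Probab. Theory Related Fields}, 131, 528--552.

Br\'emaud, P. (1981). {\it Point Processes and Queues: Martingale Dynamics}, Springer, New York.

Cadre, B., Massiot, G. and Truquet, L. (2016). A nonparametric test for Cox processes, arXiv:1603.06786.

Datta, S. and Satten, G.A. (2001). Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models, {\it Statist. Probab. Lett.}, 55, 403--411.

Davies, R.B. (1977). Testing the hypothesis that a point process is Poisson, {\it Adv. Appl. Probab.}, 9, 724--746.

Fromont, M., Laurent, B. and Reynaud-Bouret, P. (2011). Adaptive tests of homogeneity for a Poisson process, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 176--213.

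Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential, {\it Probab. Theory Related Fields}, 71, 501--516.

Ingster, Yu.I. and Kutoyants, Yu.A. (2007). Nonparametric hypothesis testing for intensity of the Poisson process, {\it Math. Methods Statist.}, 16, 217--245.

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales, {\it Z. Wahrsch. Verw. Gebiete}, 31, 235--253.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions, arXiv:2503.14619.

Kingman, J.F.C. (1993). {\it Poisson Processes}, Oxford University Press.

Lacker, D. (2018). On a strong form of propagation of chaos for McKean--Vlasov equations, {\it Electron. Commun. Probab.}, 23.

Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}, Cambridge University Press.

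Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes, arXiv:2511.14551.

van der Vaart, A.W. (1998). {\it Asymptotic Statistics}, Cambridge University Press.

\endgroup
\end{document}
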